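# The column generation bound for minimum sum coloring: a worst-case gap of exactly four and the cost of reducing it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lower bound on the chromatic sum given by the set partitioning model with one convexity constraint per color. This bound is known to be at least a quarter of the optimum. We prove that the factor 4 is exact, even on graphs in which adjacent vertices have at most one common non-neighbor, where pricing takes polynomial time. On these graphs it is NP-hard to approximate the chromatic sum within $4-\varepsilon$. Hence, unless P = NP, the approximation threshold of minimum sum coloring is exactly 4 on $P_5$-free, $P_6$-free and fork-free graphs. Without any complexity assumption, branch-and-cut-and-price can need $2^{\delta n}$ leaves to reach the factor $4-\varepsilon$ on $n$ vertices, where $\delta=\delta(\varepsilon)>0$. This holds for every branching rule that only removes columns and loses no coloring, combined with all cuts derivable from at most $\delta n$ vertex constraints. Finally, the worst-case gap on $F$-free graphs is 4 if and only if $F$ is an induced subgraph neither of $P_4$ nor of a star plus an isolated vertex.

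Keywords: minimum sum coloring, column generation, integrality gap, branch-and-cut-and-price, hardness of approximation
2010 MSC: 90C10, 05C15, 68Q17

## 1. Introduction

Minimum sum coloring is the problem of scheduling conflicting unit jobs so as to minimize their total completion time. Let $G=(V,E)$ be a graph with $n\ge1$ vertices, and write $[n]=\{1,\dots,n\}$. A coloring $f$ gives each vertex a positive integer, with different values on adjacent vertices. Its cost is $\sum_i f(i)$, and the minimum cost is the *chromatic sum* $\Sigma(G)$. Let $\mathcal S$ be the family of stable sets of $G$, including the empty set, and let $x_S^k=1$ if $S$ is the class of color $k$. The problem is then a set partitioning problem with convexity constraints:

$$
\begin{aligned}
\min\quad & \sum_{k\in[n]}\sum_{S\in\mathcal S} k|S|\,x_S^k && &(1)\\
\text{s.t.}\quad & \sum_{k\in[n]}\sum_{S\ni i}x_S^k=1 && \forall i\in V &(2)\\
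& \sum_{S\in\mathcal S}x_S^k=1 && \forall k\in[n] &(3)\\
& x_S^k\in\{0,1\} && \forall k\in[n],\ S\in\mathcal S. &(4)
\end{aligned}
$$

The value $LB(G)$ of its linear relaxation is the *column generation bound*, and $\Sigma(G)/LB(G)$ is the *gap*. Writing (2) as covering constraints gives the same value, because subsets of stable sets are stable.

Pan et al. (2019) compute $LB(G)$ with the help of a dual ascent heuristic and find it very strong. On the benchmark DSJC250.5, for instance, it brings the distance between the best known bounds from 149.42% down to 3.38%. They suggest branch-and-cut-and-price as the next step. Their work raises three questions: how weak the bound can be, how much branching and cutting can add, and whether a different method can do better when pricing is easy.

The gap is at most 4, by the analysis of the greedy algorithm that goes back to Bar-Noy et al. (1998). We show that this is the worst-case answer to all three questions. Let $\mathcal G$ be the class of graphs in which two adjacent vertices have at most one common non-neighbor. Pricing is polynomial on $\mathcal G$. We prove the following results for every fixed $\varepsilon\in(0,1)$.

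- Approximating $\Sigma(G)$ within $4-\varepsilon$ is NP-hard on $\mathcal G$ (Theorem 1). Unless P = NP, the threshold is therefore exactly 4 on every hereditary class that contains $\mathcal G$ and has a polynomial maximum stable set algorithm.
- On infinitely many graphs of $\mathcal G$, a branch-and-cut-and-price tree needs $2^{\delta n}$ leaves to certify a bound above $\Sigma(G)/(4-\varepsilon)$ (Theorem 2). Branching may restrict the columns in any way that loses no coloring. Each cut may use any $\delta n$ of the constraints (2). In particular, the supremum of the gap is 4.
- Forbidding one induced subgraph $F$ lowers this supremum if and only if $F$ is an induced subgraph of $P_4$ or of a star plus an isolated vertex (Theorem 3).

Section 2 reviews related work, and Section 3 defines the bounds and search trees under study. Section 4 constructs the hard graphs. Sections 5, 6 and 7 prove the three theorems, and Section 8 concludes.

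## 2. Literature review

*Sum coloring.* Jin et al. (2017) survey the problem. Model (1)-(4) is solved by column generation in Furini et al. (2018) and Pan et al. (2019), and by branch-and-price in Delle Donne et al. (2021). Bar-Noy et al. (1998) prove that repeatedly removing a maximum stable set is a 4-approximation, and Bar-Noy et al. (1999) show that this analysis is tight. The latter result concerns one algorithm only, and better ratios exist on several classes. They are 3.591 on perfect graphs (Gandhi et al. (2008)), $1.796+\varepsilon$ on chordal graphs (DeHaan & Friggstad (2024)), and 1.8298 on line graphs (Halldórsson et al. (2011)). The threshold $33/32$ was recently obtained for bipartite graphs (arXiv:2612.50830). Dallard et al. (2026) study the complexity of the exact problem in classes defined by forbidden graphs. To our knowledge, no matching lower bound was known for the general guarantee of 4, either for the gap or for approximation on a class with easy pricing.

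*Min-sum set cover.* The closest earlier result is due to Feige et al. (2004). Building on Feige (1998), they prove that 4 is the approximation threshold when stable sets are replaced by an arbitrary explicit set system. We use Feige's set systems, and we use the idea of Feige et al. of combining copies with weights $1/\ell^2$. Their theorem does not apply directly to graphs. If elements sharing a set are declared non-adjacent, new large stable sets appear, and pricing need not be easy. Bansal et al. (2021) give a dual fitting proof of the factor 4 and a rounding with the kernel $2/t$. Proposition 1 and the starting point of Lemma 9 follow these two arguments. Sheng et al. (2026) extend the factor 4 to arbitrary covering requirements.

*Limits of relaxations and enumeration.* Exponential lower bounds for branch-and-bound are given by Chvátal (1980) and Dey et al. (2023), and for coloring algorithms by McDiarmid (1979). Arora et al. (2006) show that inequalities with small support do not reduce the gap of vertex cover, and we borrow their use of locally sparse random graphs. We know of no earlier lower bound for branch-and-cut-and-price on model (1)-(4). Our constructions of large girth use the method of Erdős (1959). Kun (2013) uses products to make such constructions deterministic in reductions.

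## 3. Problem description

The dual of the linear relaxation of (1)-(4) is

$$
(D)\qquad \max\ \sum_{i\in V}u_i+\sum_{k\in[n]}v_k\qquad\text{s.t.}\quad \sum_{i\in S}u_i+v_k\le k|S|\quad\forall k\in[n],\ S\in\mathcal S .
$$

Pricing is a maximum weight stable set problem for each color. A graph is *$F$-free* if it has no induced copy of $F$, and $+$ denotes disjoint union. The class $\mathcal G$ consists of the graphs that are both $2K_2$-free and $(K_2+2K_1)$-free. In such a graph, the common non-neighbors of two non-adjacent vertices are pairwise non-adjacent. Each non-adjacent pair thus lies in a unique maximal stable set, and pricing can be done by enumeration.

A coloring is *greedy* if, for each $k$, class $k$ is a maximum stable set among the vertices of color at least $k$. For completeness we prove the known upper bound.

**Proposition 1.** *A greedy coloring of cost $z_g$ yields a feasible solution of (D) of value at least $(z_g+n)/4$. In particular, $\Sigma(G)\le 4\,LB(G)-n$.*

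*Proof.* Let $f$ be the coloring and $s_h$ the size of class $h$. Set $u_i=f(i)/2$ and $v_k=-\frac12\sum_{h>2k}s_h$. For every stable set $S$,

$$\sum_{i\in S}(f(i)-2k)\le\sum_{h>2k}|\{i\in S: f(i)\ge h\}|\le\sum_{h>2k}s_h ,$$

so $(u,v)$ is feasible. Its value is $\frac12\sum_h s_h\,(h-\lfloor (h-1)/2\rfloor)\ge (z_g+n)/4$. □

We now describe search trees. A *node* is a tuple $\mathcal N=(\mathcal N_1,\dots,\mathcal N_n)$ of subfamilies of $\mathcal S$. Color $k$ *allows* $S$ if $S\in\mathcal N_k$. A coloring $f:V\to[n]$ *belongs* to the node if every color allows its class. A set of nodes is *exhaustive* if every coloring $f:V\to[n]$ belongs to one of them.

The leaves of a tree, pruned ones included, are exhaustive whenever branching only removes columns and loses no coloring. This covers the rule of Ryan & Foster (1981), branching on the colors available to a vertex, and branching on variables.

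For $Q\subseteq V$, let $P_Q(\mathcal N)$ be the convex hull of the 0–1 vectors that use only allowed columns, satisfy all constraints (3), and satisfy (2) for $i\in Q$. For $R\ge1$, define

$$z_R(\mathcal N)=\min\Big\{\sum_{k,S}k|S|\,x_S^k\ :\ x\in P_Q(\mathcal N)\ \text{ for all }Q\subseteq V,\ |Q|\le R\Big\},\tag{5}$$

with value $+\infty$ if there is no such $x$. This is the bound of the node after adding every cut that follows from integrality, the convexity constraints, the branching decisions and at most $R$ vertex constraints. It includes the subset-row inequalities of Jepsen et al. (2008) on up to $R$ rows. It also includes Chvátal-Gomory cuts of any rank whose derivation uses at most $R$ vertex constraints in total.

The bound certified by a tree is the smallest bound of a leaf. The model does not include dominance rules that discard feasible colorings, or branching on general linear disjunctions.

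## 4. A family of hard graphs

In this section we turn a set system into a graph without creating new stable sets. Each element and each set is replaced by many copies, which are connected according to a sparse template.

### 4.1. Sparse templates

Consider words $w(c,y)\in[N]^C$, indexed by $c\in[C]$ and $y\in[DN]$. Their *template* is the bipartite graph that joins $(c,y)$ to the $C$ pairs $(j,w_j(c,y))$, $j\in[C]$.

**Lemma 1.** *Let $0<\eta<1$, and let $C\ge1$ and $D\ge 2C/\eta^2$ be integers. There is an integer $\Delta$ with the following property. For every integer $g\ge8$ there is $\delta_0>0$ such that, for all large $N$, the words can be chosen so that:*

*(a) for all $c\in[C]$ and $P_1,\dots,P_C\subseteq[N]$, the fraction of indices $y$ with $w_j(c,y)\notin P_j$ for every $j$ is at least $\prod_j(1-|P_j|/N)-\eta$;*

*(b) the template has maximum degree at most $\Delta$ and girth greater than $g$;*

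*(c) every nonempty subgraph with at most $\delta_0N$ vertices has a vertex of degree at most 1, or a path of $g$ vertices that all have degree 2 in the subgraph.*

*Proof.* For each $c$, draw $M=DN+\lfloor\eta DN/2\rfloor$ independent uniform words.

Fix $c$ and the sets $P_j$, and let $\pi$ be the product in (a). By Hoeffding's inequality, the probability that fewer than $(\pi-\eta/2)M$ of these words avoid all $P_j$ is at most $e^{-\eta^2M/2}\le e^{-CN}$. There are $C2^{CN}$ choices, so with probability $1-o(1)$ this happens for none of them.

A word agrees with other words in at most $2C^2D$ positions in total, in expectation. It is therefore adjacent to a vertex of degree above $\Delta$ with probability at most $2C^2D/\Delta$. Take $\Delta=\lceil 64C^3D/\eta\rceil$. The expected number of such words is at most $\eta DN/16$, so with probability at least $3/4$ there are at most $\eta DN/4$.

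Any given set of $t$ edges is present with probability at most $N^{-t}$. Hence the expected number of cycles of length at most $g$ is $O(1)$. Let $\gamma=1/(4g)$. The graph has at most $3CDN$ vertices. For $\nu\le N/e$, the probability that some $\nu$ vertices span at least $t=\lceil(1+\gamma)\nu\rceil$ edges is at most

$$\Big(\frac{3eCDN}{\nu}\Big)^{\nu}\Big(\frac{e\nu^2}{tN}\Big)^{t}\le\Big(3e^2CD\Big(\frac{e\nu}{N}\Big)^{\gamma}\Big)^{\nu}.$$

For small $\delta_0$ this is at most $10^{-\nu}$ whenever $\nu\le\delta_0N$, and these terms sum to at most $1/9$.

Thus, with positive probability, all these estimates hold and only $o(N)$ words lie on cycles of length at most $g$. Delete these words and those adjacent to a vertex of degree above $\Delta$. Then delete further words until $DN$ remain for each $c$. At most $\eta DN/2$ words are lost for each $c$, which gives (a) and (b).

For (c), take a connected component of a subgraph of minimum degree at least 2. Suppose it has $\nu\le\delta_0N$ vertices and $t$ edges, so that $\nu\le t\le(1+\gamma)\nu$. If it is a cycle, (b) gives the path. Otherwise, suppress its vertices of degree 2. The resulting multigraph has minimum degree at least 3, and its edges outnumber its vertices by $t-\nu$. It therefore has at most $3\gamma\nu$ edges. If each of them carried fewer than $g$ suppressed vertices, then $t\le3\gamma g\nu<\nu$, a contradiction. □

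### 4.2. Construction

Fix $\varepsilon\in(0,1)$. Choose $L$ so that $H_L=\sum_{\ell\le L}1/\ell$ is at least $21/\varepsilon$, and set $\eta=1/(8L)$.

The input is a family $(B_j)_{j\in J}$ of sets with union $I$, together with a positive integer $q$, its *budget*. We also need maps $\varphi:I\to[C]$ and $\psi:J\to[C]$. Distinct elements of a common set must have different values of $\varphi$. Distinct indices of intersecting sets must have different values of $\psi$.

Let $D=2C/\eta^2$ and $D_\ell=D\,(L!)^2/\ell^2$. For each *level* $\ell\in[L]$, take words $w^\ell$ from Lemma 1 with parameter $D_\ell$. We use common values of $\Delta$, $g$, $\delta_0$ and $N$ for all levels. The vertices of $G$ are the triples $(\ell,i,y)$ with $i\in I$ and $y\in[D_\ell N]$. For $\ell\in[L]$, $j\in J$ and $p\in[N]$, define the *block*

$$S(\ell,j,p)=\{(\ell,i,y)\ :\ i\in B_j,\ w^\ell_{\psi(j)}(\varphi(i),y)=p\}.$$

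Two distinct vertices are adjacent if and only if no block contains both.

The vertex $(\ell,i,y)$ lies in exactly one block for each $j$ with $i\in B_j$. Level $\ell$ has $n_\ell=n_1/\ell^2$ vertices, so $n<2n_1$. We put $\kappa=qN$.

**Lemma 2.** *Every stable set of $G$ is contained in a block, and $G\in\mathcal G$.*

*Proof.* Consider the incidence graph of vertices and blocks in level $\ell$. Map $(\ell,i,y)$ to $(\varphi(i),y)$ and $S(\ell,j,p)$ to $(\psi(j),p)$. This is a homomorphism to the template, and it is injective on each neighborhood by the choice of $\varphi$ and $\psi$. A cycle is mapped to a closed walk without backtracking, and such a walk contains a cycle. The incidence graph therefore has girth greater than 8.

Since it has no 4-cycle, two non-adjacent vertices lie in a unique block. Since it has no 6-cycle, every common non-neighbor of the two lies in that block. This proves the first claim. If two adjacent vertices had two common non-neighbors, the incidence graph would join them by two distinct paths of length 4. It would then contain a cycle of length at most 8. □

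### 4.3. The chromatic sum

We call the set system *resistant* if, for every $t\ge0$, any $t$ of its sets leave at least $(e^{-t/q}-\eta)|I|$ elements uncovered.

**Lemma 3.** *If $q$ of the sets cover $I$, then $\Sigma(G)\le\kappa n_1H_L$. If the system is resistant, then $\Sigma(G)\ge\kappa n_1(4H_L-17)$.*

*Proof.* In the first case each level is covered by $\kappa$ blocks. Coloring the levels in order costs at most $\sum_\ell n_\ell\,\ell\kappa=\kappa n_1H_L$.

Suppose the system is resistant. Take $\gamma\kappa$ blocks of level $\ell$, and let $p_jN$ be the number of them with second index $j$. By Lemma 1(a), the fraction of the level left uncovered is at least

$$\frac1{|I|}\sum_{i\in I}\ \prod_{j:\,i\in B_j}(1-p_j)-\eta .$$

The first term is the expected uncovered fraction of $I$ when each $B_j$ is selected independently with probability $p_j$. The expected number of selected sets is $\gamma q$. By resistance and Jensen's inequality, the whole expression is at least $e^{-\gamma}-2\eta$.

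Let $f$ be a coloring, $m\in[L]$ and $0\le k<2m\kappa$. By Lemma 2, the first $k$ classes are covered by $\gamma_\ell\kappa$ blocks of each level $\ell$, with $\sum_\ell\gamma_\ell\le2m$. Hence

$$|\{v:f(v)>k\}|\ge n_1\Big(\sum_{\ell\le L}\ell^{-2}e^{-\gamma_\ell}-4\eta\Big).\tag{6}$$

The inequality $e^x\ge1+x$ gives

$$\ell^{-2}e^{-\gamma}\ge m^{-2}\big(1+2\ln(m/\ell)-\gamma\big)\quad(\ell\le m),\qquad \ell^{-2}e^{-\gamma}\ge\ell^{-2}-m^{-2}\gamma\quad(\ell>m).$$

Moreover, $\ln(m^m/m!)\ge m-1-\ln m$ and $\sum_{m<\ell\le L}\ell^{-2}\ge 1/m-1/m^2-1/L$. The bracket in (6) is therefore at least

$$\frac2m-\frac{3+2\ln m}{m^2}-\frac{3}{2L}.$$

The cost of $f$ is the sum over $k\ge0$ of the left side of (6). For each $m$, apply the estimate to the $2\kappa$ integers $k$ with $2(m-1)\kappa\le k<2m\kappa$. Since $\sum_{m\ge1}(3+2\ln m)/m^2<7$, the cost is at least $2\kappa n_1(2H_L-7-3/2)$. □

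## 5. Lower bounds computable in polynomial time

A *label cover* instance consists of a biregular bipartite graph with sides $A$ and $A'$, alphabets $X$ and $Y$, and a map $\pi_e:X\to Y$ for each edge $e$. A labeling assigns elements of $X$ to $A$ and elements of $Y$ to $A'$. It satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$.

We use the following result (Arora et al. (1998) and Raz (1998); see Feige (1998) for the regular form). For every $\zeta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\zeta$ can. This holds with degrees and alphabet sizes bounded in terms of $\zeta$.

The next lemma is essentially due to Feige (1998). We prove it in the form we need.

**Lemma 4.** *There is a constant $d=d(\eta)$ such that it is NP-hard to distinguish set systems covered by $q$ of their sets from resistant ones, even if every set has at most $d$ elements and every element lies in at most $d$ sets.*

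*Proof.* Choose integers $r$ and $s$, and then $\zeta$, so that each of $1/(r-1)$, $(1-1/r)^s$ and $r^2s^2\zeta$ is at most $\eta/3$.

Given a label cover instance, let $I$ consist of the tuples $(b,e_1,\dots,e_r,\tau)$, where the $e_h=(a_h,b)$ are edges at $b\in A'$ and $\tau:Y\to[r]$. For $a\in A$ and $\alpha\in X$, the set $B_{a,\alpha}$ contains the tuple if $a_h=a$ and $\tau(\pi_{e_h}(\alpha))=h$ for some $h$. Let $q=|A|$. Set sizes and frequencies are bounded by a constant.

Suppose a labeling satisfies all edges. Then its $q$ sets cover $I$: if $b$ has label $\beta$, use $h=\tau(\beta)$. In particular, an instance with an element in no set can be rejected at once, so we assume there is none.

Suppose instead that at most a fraction $\zeta$ of the edges can be satisfied. Any $t$ sets define lists $X_a\subseteq X$ of total size $t$. For a uniformly random element, put $Y_h=\pi_{e_h}(X_{a_h})$ and $Z=\sum_h|X_{a_h}|$, so that $\mathbb E Z=rt/q$. If the $Y_h$ are pairwise disjoint, the element is uncovered with probability at least $(1-1/r)^Z$ over the choice of $\tau$.

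To bound intersections, label each $a$ uniformly from $X_a$. Label each $b$ by choosing a random edge $(a',b)$ and projecting a fresh uniform element of $X_{a'}$. Empty lists give arbitrary labels. A random edge is satisfied with probability at least

$$s^{-2}\Pr\big[Y_1\cap Y_2\ne\emptyset,\ |X_{a_1}|\le s,\ |X_{a_2}|\le s\big],$$

and this is at most $\zeta$. So the probability that $Z\le s$ and some two $Y_h$ meet is at most $r^2s^2\zeta$. The uncovered fraction is thus at least $\mathbb E(1-1/r)^Z-2\eta/3$. With $\gamma=t/q$, Jensen's inequality gives

$$\mathbb E(1-1/r)^Z\ge(1-1/r)^{r\gamma}\ge e^{-\gamma-\gamma/(r-1)}\ge e^{-\gamma}-\frac1{r-1}.$$

The system is resistant. □

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, given $G\in\mathcal G$ and $z>0$, it is NP-hard to distinguish $\Sigma(G)\le z$ from $\Sigma(G)\ge(4-\varepsilon)z$.*

*Proof.* Take a set system from Lemma 4. With $C=d^2$, the maps $\varphi$ and $\psi$ can be found greedily. Fix $g=8$ and one admissible $N$. The $L$ templates then depend only on $\varepsilon$, so $G$ is built in deterministic polynomial time. Apply Lemmas 2 and 3 with $z=\kappa n_1H_L$, and note that $17/H_L\le\varepsilon$. □

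**Corollary 1.** *Consider a hereditary class that contains $\mathcal G$ and on which a maximum stable set can be found in polynomial time. On this class, a coloring of cost at most $4\Sigma(G)$ and a lower bound of at least $\Sigma(G)/4$ can be computed in polynomial time. Unless P = NP, neither 4 can be replaced by a smaller constant.*

*Proof.* Combine Proposition 1 with Theorem 1. □

The $F$-free graphs contain $\mathcal G$ whenever $F$ has an induced $2K_2$ or $K_2+2K_1$. The corollary therefore applies to the following classes, by the cited stable set algorithms:

- $P_5$-free graphs (Lokshtanov et al. (2014));
- $P_6$-free graphs (Grzesik et al. (2022));
- fork-free graphs, the fork being $K_{1,3}$ with one edge subdivided (Lozin & Milanič (2008));
- $sK_2$-free graphs for each fixed $s\ge2$ (Balas & Yu (1989)).

## 6. Branch-and-cut-and-price

In this section we show that a small exhaustive set of nodes has a member that keeps almost all useful columns. We then build a cheap point of that node that satisfies all the cuts in (5).

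### 6.1. Instances

Let $J=[r^2]$, let $I$ be the family of $r$-subsets of $J$, let $B_j=\{i\in I:j\in i\}$, and let $q=r$. For $t\le r^2-r$, any $t$ sets leave uncovered a fraction

$$\prod_{h=0}^{r-1}\Big(1-\frac{t}{r^2-h}\Big)\ge\Big(1-\frac{t/q}{r-1}\Big)^r .$$

As $r\to\infty$, the right side approaches $e^{-t/q}$ uniformly for $t/q\le\ln(1/\eta)$. For larger $t$, resistance requires nothing. We can thus fix $r$ so that the system is resistant.

Build $G$ with $C=\max\{|I|,|J|\}$ and injective maps $\varphi$ and $\psi$. The incidence graph of each level is then a subgraph of its template. Every vertex lies in exactly $r$ blocks, every block has at most $\Delta$ vertices, and every level has $r\kappa$ blocks.

The ratio $\rho=\kappa/n$ does not depend on $g$ or $N$. It is at most $1/(4L)$, because $n\ge|I|DN\ge4LrN$. We set

$$\theta=\rho/4,\qquad\beta=\rho^2/(32\Delta^2),\qquad g=2\lceil1/\theta\rceil ,$$

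and let $N$ grow. All these parameters, and the ratio $n/N$, depend only on $\varepsilon$.

### 6.2. Branching

The *objects* are the nonempty blocks and the $n$ singletons. Objects keep their identity when they coincide as sets, and their weights are then added in $x$. An object, or the empty set, is *scarce* in a node if more than $\beta n$ colors do not allow it. A node is *rich* if some coloring belongs to it, the empty set is not scarce, and at most $\beta n$ objects are scarce.

**Lemma 5.** *There is $\delta_1>0$ such that, for large $N$, every exhaustive set of fewer than $2^{\delta_1n}$ nodes contains a rich node.*

*Proof.* We define a random coloring. Mark each nonempty block independently with probability $1/2$. The classes are the marked blocks that meet no other marked block, and the singletons of the remaining vertices. Add empty classes until there are $n$, and assign the colors by a uniformly random bijection. It suffices to show that this coloring belongs to a given non-rich node with probability at most $2^{-\delta_1n}$.

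For an object $S$, let $E_S$ be the event that no other block meeting $S$ is marked and, if $S$ is a block, that $S$ is marked. This event makes $S$ a class. It depends on at most $\Delta r$ marks and has probability at least $2^{-\Delta r}$. Each block meets at most $\Delta(r+1)$ objects. Hence any $\beta n$ objects include $m=\lfloor\beta n/(2\Delta^2r^2)\rfloor$ pairwise disjoint objects whose events are independent.

If more than $\beta n$ objects are scarce, choose these $m$ among them. Otherwise we may assume that the empty set is scarce, and we choose them among the blocks with at least two vertices. There are at least $(rn-Lr\kappa)/\Delta\ge\beta n$ such blocks.

Let $W$ be the number of the $m$ events that occur. In both cases at least $W$ of the $n$ classes are scarce. In the second case this holds because each class with two or more vertices produces an empty class.

Reveal the colors of $W$ scarce classes one at a time. Since $W\le\beta n/2$, each receives a color that allows it with conditional probability at most $1-\beta/2$. The coloring therefore belongs to the node with probability at most

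$$\mathbb E(1-\beta/2)^W\le\big(1-2^{-\Delta r}\beta/2\big)^m ,$$

which is exponentially small in $n$. □

### 6.3. Cutting

**Lemma 6.** *There is $\delta_2>0$ such that, for large $N$, every rich node satisfies $z_{\delta_2n}(\mathcal N)\le\kappa n_1(H_L+1)$.*

*Proof.* Let $f$ be a coloring that belongs to the node. We build a point $x$ in three steps.

Step 1. *Freezing.* Let $K_0$ consist of the colors that do not allow the empty set and the colors $f(i)$ for which $\{i\}$ is scarce. Give each color of $K_0$ its class under $f$, with weight 1. Let $V_0$ be the union of these classes. Then $|K_0|\le2\beta n$ and $|V_0|\le2\beta\Delta n$. A nonempty block is *usable* if it is not scarce and misses $V_0$. At most $\beta n+r|V_0|\le3\beta\Delta rn$ nonempty blocks are not usable.

Step 2. *Blocks.* Let $S$ be a usable block of level $\ell$. Set $x_S^k=(1-\theta)/(r\kappa)$ for each color $k\notin K_0$ with $(\ell-1)\kappa<k\le\ell\kappa$ that allows $S$. There are at least $\kappa-3\beta n\ge\kappa/2$ such colors. The total weight $x_S$ satisfies

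$$\frac{1-\theta-3\beta/\rho}{r}\le x_S\le\frac{1-\theta}{r}.$$

Each color receives weight at most $1-\theta$ in this step.

Step 3. *Singletons.* For $i\notin V_0$, let $d_i\ge\theta$ be one minus the total weight of the usable blocks containing $i$. An unusable block contributes at most $\Delta/r$ to the sum of these deficits. Hence

$$|V_0|+\sum_{i\notin V_0}d_i\le n\big(2\beta\Delta+\theta+3\beta/\rho+3\beta\Delta^2\big)\le\kappa/2.\tag{7}$$

Spread the weight $d_i$ of the singleton $\{i\}$ evenly over the colors $k>L\kappa$ outside $K_0$ that allow it. There are at least $n/2$ of them, so by (7) each such color receives total weight less than 1. Complete every color outside $K_0$ with the empty set.

The point $x$ uses only allowed columns and satisfies (2) and (3). Step 2 costs at most $\kappa n_1H_L$. By (7), Steps 1 and 3 together cost at most $n\kappa/2\le\kappa n_1$.

Choose $\delta_2$ with $\delta_2n\le\kappa/2$ and $(r+1)\delta_2n\le\delta_0N$, and let $|Q|\le\delta_2n$. To prove $x\in P_Q(\mathcal N)$, we construct a random choice of one column per color that has expectation $x$ and covers each vertex of $Q$ exactly once.

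Let $\Gamma$ be the incidence graph between $Q\setminus V_0$ and the usable blocks that meet $Q$. It has at most $\delta_0N$ vertices, so Lemma 1(c) applies to all its nonempty subgraphs. Dismantle $\Gamma$ as follows. If there is a vertex of degree at most 1, remove it. Otherwise take a path of $g$ vertices of degree 2, *reject* one of its $g/2$ blocks uniformly at random, and remove the path.

Each block is rejected with probability at most $2/g\le\theta$. The first removal that touches a given cycle removes a path contained in that cycle. Hence $\Gamma$ without the rejected blocks is a forest.

A 0–1 matrix whose bipartite graph is a forest is totally unimodular, since each subdeterminant has at most one nonzero term. The vector equal to $1/r$ on the non-rejected blocks of $\Gamma$ is thus a convex combination of families of blocks that are pairwise disjoint on $Q$. Sample such a family. Overall, each block $S$ of $\Gamma$ is selected with probability at least $(1-\theta)/r\ge x_S$. Drop selected blocks independently so that this probability becomes exactly $x_S$.

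Now add the singleton of each uncovered vertex $i\in Q\setminus V_0$. The selected blocks are disjoint on $Q$, so this happens with probability exactly $d_i$.

At most $|Q|\le\kappa/2$ objects have been selected. In $x$, each of them is spread evenly over at least $\kappa/2$ colors. These uniform distributions form a fractional matching of the selected objects into the colors, and it saturates the objects. The bipartite matching polytope is integral, so there is a random injective assignment with these marginals. Each object $S$ meeting $Q$ now occupies each color $k\notin K_0$ with probability $x_S^k$.

If a color $k\notin K_0$ is unoccupied, give it a column that misses $Q$, with probability proportional to its weight in $x^k$. The colors of $K_0$ keep their frozen classes. The resulting vector has expectation $x$, and it covers every vertex of $Q$ exactly once. □

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and infinitely many graphs $G\in\mathcal G$ with the following property. Every exhaustive set of fewer than $2^{\delta n}$ nodes contains a node $\mathcal N$ with*

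$$z_{\delta n}(\mathcal N)\le\frac{\Sigma(G)}{4-\varepsilon}.$$

*Proof.* Take $\delta=\min\{\delta_1,\delta_2\}$. Lemma 5 provides a rich node. By Lemmas 3 and 6, the ratio of $\Sigma(G)$ to its bound is at least $(4H_L-17)/(H_L+1)\ge4-\varepsilon$. □

The theorem also holds when (2) is written with covering constraints, since this only enlarges $P_Q(\mathcal N)$. Applying it to the root alone and using Proposition 1, we obtain the worst-case gap.

**Corollary 2.** *The supremum of $\Sigma(G)/LB(G)$ is 4, both over all graphs and over $\mathcal G$.*

## 7. Classes with one forbidden induced subgraph

We now determine which forbidden subgraphs lower the worst-case gap. We first give a second hard family, and then treat the two exceptional cases.

### 7.1. Graphs of large girth

**Lemma 7.** *For every integer $g\ge3$, the supremum of the gap over graphs of girth greater than $g$ is 4.*

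*Proof.* Let $G$ be any graph on $n$ vertices, and let $0<\xi<n^{-2}$. Replace each vertex $i$ by a set $V_i$ of $N$ vertices. For each edge $ij$, join each pair in $V_i\times V_j$ independently with probability $N^{-1+1/(2g)}$.

By Chernoff's bound and a union bound, with probability $1-o(1)$ any two subsets of size at least $\xi N$ in such $V_i$ and $V_j$ are joined by more than $N$ edges. The expected number of cycles of length at most $g$ is $O(\sqrt N)$. Deleting an edge from each, we obtain a graph $G'$ of girth greater than $g$ in which any two such subsets are still joined. Replacing each stable set $S$ by $\bigcup_{i\in S}V_i$ shows that $LB(G')\le N\,LB(G)$.

Take a coloring of $G'$. Call a color $k\le n^2$ *heavy* at $i$ if it appears at least $\xi N$ times in $V_i$. If some $i$ has no heavy color, then at least $(1-n^2\xi)N$ vertices have a color above $n^2\ge\Sigma(G)$. Otherwise let $f(i)$ be the smallest heavy color at $i$. Then $f$ is a coloring of $G$, and at least $(1-n^2\xi)N$ vertices of $V_i$ have color at least $f(i)$.

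In both cases $\Sigma(G')\ge(1-n^2\xi)N\,\Sigma(G)$. Let $\xi\to0$ and apply Corollary 2. □

### 7.2. The exceptional classes

The *join* of graphs is their disjoint union together with all edges between them. The first case follows from a standard induction.

**Lemma 8.** *If $G$ is $P_4$-free, then $\Sigma(G)=LB(G)$.*

*Proof.* We claim that $V$ has a partition into stable sets and a partition into cliques whose size sequences are conjugate partitions of $n$. A $P_4$-free graph with at least two vertices is a disjoint union or a join of two smaller ones (Seinsche (1974)). For a disjoint union, merge the $k$-th largest stable sets of the two parts for every $k$, and keep all the cliques. For a join, exchange the two roles. Both operations preserve conjugacy.

Color the stable sets in order of decreasing size. By conjugacy, the cost is the sum of $1+\dots+|K|$ over the cliques $K$ of the partition. In a fractional solution each color covers $K$ with total weight at most 1, so the vertices of $K$ cost at least this much. □

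In the second case we round a fractional solution. Sampling at rate $2/t$ gives the factor 4, and we gain on it in one of two ways. Where few sets are sampled, stratified sampling covers vertices faster. Where many are sampled, the vertices left uncovered for a long time induce a sparse graph, and a few extra colors absorb many of them.

**Lemma 9.** *Let $G$ be a join of one or more $K_{1,r}$-free graphs, and let $\lambda=\max\{1280,8r\}$. Then $\Sigma(G)\le\big(4-\frac1{80\lambda}\big)LB(G)$.*

*Proof.* Let $V_1,V_2,\dots$ be the parts of the join. Every nonempty stable set lies in one part. Let $x$ be an optimal fractional solution, and spread color $k$ uniformly over the time interval $(k-1,k]$. Let $X_S(t)$ be the weight of $S$ up to time $t$, and put

$$y_i(t)=\sum_{S\ni i}X_S(t),\qquad m_a(t)=\sum_{\emptyset\ne S\subseteq V_a}X_S(t),\qquad N_a(t)=\int_0^t\frac{2m_a(u)}u\,du .$$

Then $\sum_am_a(t)\le t$ and $\sum_aN_a(t)\le2t$. The function $y_i$ is the distribution function of a positive random variable $\tau_i$. Let $s_i$ be its mean, so that $LB(G)=\sum_i(s_i+\frac12)$.

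*Sampled slots.* For each part $a$, give the pairs $(t,S)$ with $\emptyset\ne S\subseteq V_a$ the density $2X_S(t)/t$. Cut the time axis into consecutive intervals of mass 1, and draw one pair from each, independently. Each pair $(t,S)$ opens a slot at time $t$. Let $T_i$ be the first time at which a set containing $i$ is drawn.

Let $p_h(t)$ be the probability that the $h$-th draw in the part of $i$ contains $i$ and has time at most $t$. By Jensen's inequality,

$$\sum_hp_h(t)=\int_0^t\frac{2y_i(u)}u\,du=2\,\mathbb E\max\{0,\ln(t/\tau_i)\}\ge2\ln(t/s_i).$$

Since $1-p\le e^{-p-p^2/2}$, we obtain

$$\Pr[T_i>t]=\prod_h(1-p_h(t))\le\Big(\frac{s_i}t\Big)^2\exp\Big(-\frac12\sum_hp_h(t)^2\Big).\tag{8}$$

*Repair slots.* For each part $a$ and integer $j$, let $U_{a,j}=\{i\in V_a:2^{j-1}<s_i\le2^j\}$. Open $\lfloor m_a(2^{j+2})/\lambda\rfloor$ further slots at time $\lambda2^j$. If there is at least one, each $i\in U_{a,j}$ with $T_i>\lambda2^j$ picks one of them uniformly and independently. It is placed there unless a neighbor picks the same slot.

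Every other vertex is placed in the slot opened at time $T_i$. Let $T_i'\le T_i$ be the time of the slot of $i$. Numbering all slots in order of time gives a coloring $f$.

*The color of a vertex.* Let $i\in U_{a,j}$. Up to time $t$ there are at most $8t/\lambda^2$ repair slots and at most $N_a(t)+1$ draws of part $a$. The draws of any other part $b$ are independent of $T_i'$, and their expected number up to time $t$ is $N_b(t)$. Therefore

$$\mathbb Ef(i)\le1+(2+8/\lambda^2)\,\mathbb ET_i'.\tag{9}$$

Integrating $\min\{1,(s_i/t)^2\}$ gives $\mathbb ET_i'\le2s_i$. We show that this improves by $s_i/(80\lambda)$. Put $m=m_a(2^{j+2})$. By Markov's inequality, $y_v(2^{j+1})\ge1/2$ for every $v\in U_{a,j}$. There are two cases.

C1: $m<\lambda$. On $[2^{j+1},2^{j+2}]$ the function $N_a$ grows by at most $2m\ln2$, so at most $2\lambda$ intervals have positive mass there. Meanwhile $\sum_hp_h$ grows by at least $\ln2$. By the Cauchy-Schwarz inequality, $\sum_hp_h(t)^2\ge(\ln2)^2/(2\lambda)$ for $t\ge2^{j+2}$. The exponential factor in (8) is then at most $1-1/(10\lambda)$. Since $2^{j+2}<8s_i$, the integral decreases by at least $s_i/(80\lambda)$.

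C2: $m\ge\lambda$. The set $U_{a,j}$ has at least $m/(2\lambda)$ repair slots. A stable subset of $V_a$ contains fewer than $r$ neighbors of $i$. The values $y_v(2^{j+2})$ of the neighbors $v\in V_a$ thus sum to at most $rm$, and $i$ has at most $2rm$ neighbors in $U_{a,j}$.

No draw contains both $i$ and such a neighbor $v$. Applying $1-p-p'\le(1-p)(1-p')$ to each draw, and then (8), gives

$$\Pr[T_i>t,\ T_v>\lambda2^j]\le(s_i/t)^2\lambda^{-2}.$$

For $t\ge\lambda2^j$, the event $T_i'>t$ requires $T_i>t$ and a collision with such a neighbor. Its probability is at most

$$\Big(\frac{s_i}t\Big)^2\cdot\frac{2rm}{\lambda^2}\cdot\frac{2\lambda}m\le\frac12\Big(\frac{s_i}t\Big)^2 .$$

Since $\lambda2^j<2\lambda s_i$, the integral decreases by at least $s_i/(4\lambda)$.

In both cases, (9) and $\lambda\ge1280$ give

$$\mathbb Ef(i)\le1+\Big(2+\frac8{\lambda^2}\Big)\Big(2-\frac1{80\lambda}\Big)s_i\le\Big(4-\frac1{80\lambda}\Big)\Big(s_i+\frac12\Big).$$

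Summing over $i$ completes the proof. □

### 7.3. The classification

**Theorem 3.** *Let $F$ be a graph with at least two vertices, and let $\operatorname{gap}(F)$ be the supremum of $\Sigma(G)/LB(G)$ over $F$-free graphs.*

*(i) If $F$ is an induced subgraph of $P_4$, then $\operatorname{gap}(F)=1$.*

*(ii) If $F$ is an induced subgraph of $K_{1,r}+K_1$, $r\ge1$, then $\operatorname{gap}(F)\le4-10^{-6}/r$.*

*(iii) In all other cases, $\operatorname{gap}(F)=4$.*

*Proof.* Part (i) is Lemma 8.

For (ii), let $G$ be $(K_{1,r}+K_1)$-free. It is the join of the subgraphs induced by the components of its complement. By Lemma 9, it suffices to show that each of these is $K_{1,2r-1}$-free.

Suppose one of them contains a stable set $S$ of size $2r-1$ and a vertex adjacent to all of $S$. Follow a path in the complement from that vertex to $S$. It has two consecutive vertices $u$ and $v$, non-adjacent in $G$, such that $u$ is adjacent to all of $S$ and $v$ is not. Then $v\notin S$. If $v$ has $r$ neighbors in $S$, they induce $K_{1,r}+K_1$ together with $v$ and a non-neighbor of $v$ in $S$. Otherwise $v$ has $r$ non-neighbors in $S$, and they induce $K_{1,r}+K_1$ together with $u$ and $v$. Both cases are impossible.

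For (iii), Lemma 7 applies if $F$ has a cycle, and Corollary 2 applies if $F\notin\mathcal G$. It remains to show that every forest $F\in\mathcal G$ falls under (i) or (ii). An edgeless $F$ falls under (ii). Otherwise $F$ has exactly one nontrivial component and at most one isolated vertex. That component has no path on five vertices, so it is a star or a double star. A star gives (ii). A double star contains $P_4$, and any further leaf or isolated vertex would create $K_2+2K_1$. In that case $F=P_4$. □

## 8. Conclusions

The column generation bound for minimum sum coloring has worst-case gap exactly 4. A dual solution read from one greedy coloring already achieves this ratio. Even where pricing is easy, no polynomial-time bound has a better constant ratio unless P = NP. Nor does any subexponential branch-and-cut-and-price tree of the kind defined in Section 3.

These results are asymptotic, and the hard graphs are very large when $\varepsilon$ is small. They are consistent with the small gaps reported by Pan et al. (2019), and they show that those gaps depend on the structure of the benchmarks.

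Several questions remain open. The exact gap is unknown for perfect graphs and for $K_{1,r}$-free graphs. It is also unknown whether Theorem 2 extends to Chvátal-Gomory cuts that use all rows, or to branching on general linear disjunctions.
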